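# One-Step Retrieval of Sparse Patterns with Mixed Logarithmic Activity: A Capacity of π²/(6 ln 2) Bits per Synapse

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** For one-step threshold retrieval of sparse random patterns with vanishing errors, Palm and Sommer found that the best additive local learning rule stores 0.72 bits/synapse. We allow the binary addresses to have finitely many activity levels, each proportional to ln(1/q), where q is the density of the content patterns. The supremum of the asymptotic capacity over these tasks is exactly π²/(6 ln 2) ≈ 2.37 bits/synapse. It is approached by a one-shot Hebbian rule whose strength depends on the activity level, with a common threshold that depends only on the input activity. No choice of weights, local or not, exceeds it on these tasks. We also determine the exact dependence on memory load and on deletions in the address, and the one-step completion capacity, π²/(24 ln 2) ≈ 0.59 bits/synapse. With a single logarithmic activity level, the same values can be approached if retrieval takes a fixed number of steps with periodically varying input gains.

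## 1 Introduction and Overview

The efficiency of a neural associative memory is measured by the information that can be recalled per synapse. For sparse, distributed patterns, two values have served as benchmarks. Binary Hebbian storage yields ln 2 ≈ 0.69 bits/synapse [1, 2]. Incremental storage with the best local rule yields 1/(2 ln 2) ≈ 0.72 bits/synapse.

Palm and Sommer [3] derive both values in one framework. They show that the values are multiplied by $p'$ when only a fraction $p'$ of the ones in a sparse address is presented. For pattern completion they obtain 0.17 and 0.18 bits/synapse.

The value 0.72 also arises in the sparse limit of Gardner's calculation for unrestricted weights [4] and in the analysis of Bayesian learning [5]. We know of no larger published asymptotic value for one-step threshold retrieval of distributed patterns with local learning and vanishing errors.

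In these analyses all addresses have the same mean activity. We show that much more can be stored when they do not. Addresses with few ones are written with the highest weights and are read with a threshold that only such weights can meet. Addresses with more ones are then written at lower weights into the remaining synapses, which hardly disturbs the earlier ones. Three synaptic values already give 1.05 bits/synapse. As the number of values grows, the capacity approaches

$$\frac{1}{\ln 2}\int_0^\infty-\ln(1-e^{-s})\,ds=\frac{\pi^2}{6\ln 2}\approx 2.37\ \text{bits/synapse}.$$

For finitely many logarithmic activity levels, we prove that no one-step threshold network does better, even if its real weights are computed from the whole data set. This is the harder half of the result. It rests on a sharp inequality for weighted sums of Poisson variables.

Section 2 describes the model and Sect. 3 estimates the retrieval errors. Section 4 introduces the capacities and states the upper bound. The main theorems follow in Sect. 5. One of them treats the homogeneous pattern sets of [3] at logarithmic activity, using several retrieval steps. Section 6 discusses the scope of the results and earlier work. The two appendices prove the upper bound.

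## 2 Memory Tasks and Network Model

### 2.1 Pattern Sets

The network has $m$ input fibres and $n$ neurons, and all patterns have digits in $\{0,1\}$. We let $m\to\infty$ and assume throughout that

$$q=q(m)\to0,\qquad T:=\ln(1/q)=O(\ln m).$$

A *mixed task* is specified by constants $0<\kappa_1<\dots<\kappa_L$ and $\lambda_1,\dots,\lambda_L>0$, with $L$ fixed. It consists of $L$ sets of pairs $(x^\mu,y^\mu)$ of address and content patterns. All digits are independent. In set $\ell$, an address digit equals 1 with probability $p_\ell$ and a content digit with probability $q_\ell$. The set has $M_\ell$ pairs, where

$$p_\ell=\frac{\kappa_\ell T}{m},\qquad M_\ell=\Big\lfloor\frac{\lambda_\ell}{p_\ell q_\ell}\Big\rfloor. \tag{1}$$

The main case is $q_\ell=q$, but we only require that each $q_\ell/q$ has a finite positive limit.

The *load* $\lambda=\sum_\ell\lambda_\ell$ is the limiting mean number of coincidences at a synapse. A task with one set is *homogeneous* and is of the kind studied in [3]. For such a task we drop the index $\ell$.

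For *auto-association* we instead take $n=m$ and $y^\mu=x^\mu$, with $q=(\ln m)/m$ and $q_\ell=p_\ell$. Self-connections are allowed.

Retrieval starts from a *cue* $\hat x^\mu$, which keeps each one of $x^\mu$ independently with a fixed probability $p'\in(0,1]$. The mean cue activity in set $\ell$ is

$$k_\ell=p'\kappa_\ell T.$$

### 2.2 Retrieval Process

In *one-step retrieval*, neuron $j$ fires if

$$\sum_i\hat x_i\,\mathcal M_{ij}\ \ge\ \Theta(h),\qquad h=\sum_i\hat x_i. \tag{2}$$

As in [3], our construction uses the same threshold for all neurons, depending only on the input activity $h$.

Let $e_1$ be the probability that a one of the content is missed. Let $e_0$ be the probability that a zero is turned into a one. Both are averaged over the neurons and the patterns of a set. The *hi-fi requirement* of [3] is that, in every set,

$$e_1\to0,\qquad e_0/q\to0.$$

### 2.3 Storage Process

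Fix a constant $D>1$ and divide the pattern pairs into $L$ groups. At fibre $i$, group $g$ has a *level* $r(i,g)\in\{1,\dots,L\}$, chosen before the data are seen.

Every weight starts at $-D^{L+1}$. When a pair from group $g$ is presented, the *nested Hebb rule* sets

$$\mathcal M_{ij}\leftarrow\max\{\mathcal M_{ij},\,-D^{r(i,g)}\}\qquad\text{if }x_i^\mu=y_j^\mu=1, \tag{3}$$

and changes nothing else. A synapse uses only its own value, the two activities and the current level. It takes $L+1$ values, independently of $m$.

We use two assignments of levels. In both, $s_r$ denotes the load of the groups whose level at a given fibre is at most $r$.

- **(a)** For a mixed task, the groups are the $L$ sets and $r(i,g)=g$. Then $s_r=\lambda_1+\dots+\lambda_r$. If the sets are learned in order, (3) is Hebbian learning whose strength declines with time.
- **(b)** For a homogeneous task, $L$ is a free parameter. Group $g$ contains the pairs with $\mu\equiv g \pmod L$, and $r(i,g)=1+((i+g)\bmod L)$. Then $s_r=r\lambda/L$.

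For $L=1$, the rule is binary Hebbian storage up to an affine change of the weights.

## 3 Analysis of the Retrieval Process

The results of this section hold for both hetero- and auto-association. Put

$$\varphi(s)=-\ln(1-e^{-s}),\qquad \Phi(\lambda)=\int_0^\lambda\varphi(s)\,ds.$$

### 3.1 On- and Off-Neurons

If pair $\mu$ belongs to group $g$ and $y^\mu_j=1$, then (3) guarantees

$$D^{-r(i,g)}\mathcal M_{ij}\ge-1\qquad\text{whenever }x_i^\mu=1. \tag{4}$$

For a neuron that should stay silent, define

$$G_r=e^{1/\sqrt D}\big(1-e^{-s_r}+2e^{-\sqrt D}\big).$$

As $D\to\infty$, we have $\ln(1/G_r)\to\varphi(s_r)$. We always take $D$ so large that every $G_r<1$.

**Lemma 1.** *Condition on a pair $\mu$ with $y_j^\mu=0$ and on its cue, whose set of ones is $K$. For any levels $r_i\in\{1,\dots,L\}$, $i\in K$,*

$$\operatorname{Prob}\Big[\sum_{i\in K}D^{-r_i}\mathcal M_{ij}\ge-|K|\Big]\le\prod_{i\in K}G_{r_i}+o(q),$$

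*uniformly in these choices.*

*Proof.* Pair $\mu$ does not affect column $j$. Let $N_g$ count the other pairs of group $g$ with $y_j=1$. It is binomial, with mean of order $m/T$. For fixed $\eta>0$, Chernoff's bound gives $N_g\le(1+\eta)EN_g$ for all $g$, except with probability $e^{-\Omega(m/T)}=o(q)$.

Condition on digits $(y_j^\nu)_\nu$ for which these bounds hold. The weights $\mathcal M_{ij}$, $i\in K$, are then independent. This is also true in auto-association, because $j\notin K$. If $p_g$ is the address density of group $g$, then for small $\eta$ and large $m$,

$$\operatorname{Prob}[\mathcal M_{ij}\ge-D^r]=1-\prod_{g:\,r(i,g)\le r}(1-p_g)^{N_g}\le1-e^{-s_r}+e^{-\sqrt D}.$$

All weights are negative, and a weight below $-D^r$ is at most $-D^{r+1}$. Hence

$$E\exp\big(D^{-r}\mathcal M_{ij}/\sqrt D\big)\le1-e^{-s_r}+2e^{-\sqrt D}.$$

The exponential Markov inequality gives the claim. ∎

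### 3.2 Threshold Setting for Mixed Tasks

Use assignment (a). Let $r(h)$ be the largest $\ell$ with $h\ge k_\ell-k_\ell^{2/3}$, and set

$$\Theta(h)=-hD^{r(h)}. \tag{5}$$

If there is no such $\ell$, set $\Theta(h)=+\infty$.

By Chebyshev's inequality, a cue from set $\ell$ has $r(h)=\ell$ with probability tending to one. In that case (4) excludes missed ones, so $e_1\to0$.

Lemma 1, with all $r_i=r(h)$, applies whether or not $r(h)$ identifies the correct set. It gives

$$e_0\le\max_rG_r^{\,k_r-k_r^{2/3}}+o(q).$$

Since $q=e^{-T}$, the hi-fi requirement holds for a sufficiently large constant $D$ whenever

$$p'\kappa_r\,\varphi(s_r)>1\qquad(r=1,\dots,L). \tag{6}$$

### 3.3 Retrieval for Homogeneous Tasks

Use assignment (b) and put $k=p'\kappa T$. In a *gain sweep*, the cue is held at the input for steps $t=1,\dots,L$. At step $t$, fibre $i$ carries the signal $\hat x_iD^{-r(i,t)}$.

The threshold is $-h$ if every residue class of fibres modulo $L$ contains at least $k/L-k^{2/3}$ ones of the cue. Otherwise it is $+\infty$. The output of a neuron is 1 if it fires in at least one step. The group of the requested pattern need not be known.

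The threshold is finite with probability tending to one. By (4), every on-neuron then fires at step $t=g$, so $e_1\to0$. At each step the $L$ residue classes carry the $L$ different levels. Lemma 1 therefore gives

$$e_0\le L\,(G_1\cdots G_L)^{k/L-k^{2/3}}+o(q).$$

Thus the hi-fi requirement holds for large $D$ whenever

$$\frac{p'\kappa}{L}\sum_{r=1}^L\varphi(r\lambda/L)>1. \tag{7}$$

## 4 Information Theory of the Memory Process

### 4.1 Association and Completion Capacity

We use the information measures of [3, Sect. 1.4]. Let $i(\cdot)$ denote the binary entropy in bits. A content digit in set $\ell$ carries $i(q_\ell)\sim q_\ell T/\ln2$ bits.

Under the hi-fi requirement, this digit is recalled wrongly with probability $o(q)$. The information lost is at most $i(o(q))=o(qT)$. By (1), the asymptotic *association capacity* is therefore

$$A=\lim\frac1m\sum_\ell M_\ell\, i(q_\ell)=\frac1{\ln2}\sum_\ell\frac{\lambda_\ell}{\kappa_\ell}. \tag{8}$$

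In auto-association, only the information missing from the cue is counted. Per digit, this is

$$(1-p_\ell p')\;i\Big(\frac{p_\ell(1-p')}{1-p_\ell p'}\Big)=(1-p'+o(1))\,i(p_\ell).$$

The *completion capacity* at cue fraction $p'$ is thus

$$C=(1-p')A. \tag{9}$$

### 4.2 A Bound for Arbitrary Learning Rules

**Proposition 1.** *Consider a mixed task of load $\lambda$, either hetero-associative, or auto-associative with $p'<1$. Let the real weights and the thresholds in (2) depend arbitrarily on all stored patterns. The threshold may also depend on the neuron, on the input activity and on the set from which the cue comes. If the hi-fi requirement holds, then*

$$\sum_\ell\frac{\lambda_\ell}{\kappa_\ell}\le p'\,\Phi(\lambda).$$

The proof is given in Appendix 2 and uses the inequality of Appendix 1. It shows that each set forces a large-deviation rate of at least $1/(p'\kappa_\ell)$ on the weights of a neuron. Because all sets share the same weights, the sum of these rates, weighted by the loads, is at most $\Phi(\lambda)$.

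## 5 Model Performance

### 5.1 Hetero-association

**Theorem 1.** *Fix $\lambda>0$ and $p'\in(0,1]$. Over the mixed tasks of Sect. 2.1 with load $\lambda$, the supremum of the hi-fi association capacity of one-step retrieval is*

$$A^*(\lambda,p')=\frac{p'\,\Phi(\lambda)}{\ln2}.$$

*The nested Hebb rule with threshold (5) comes arbitrarily close to this value. No choice of weights and thresholds allowed in Proposition 1 exceeds it. In particular,*

$$\sup_\lambda A^*(\lambda,p')=p'\,\frac{\pi^2}{6\ln2}\approx2.373\,p'\ \text{bits/synapse}.$$

*Proof.* The upper bound follows from Proposition 1 and (8).

For the lower bound, choose $0=s_0<s_1<\dots<s_L=\lambda$ and $\varepsilon>0$. Put

$$\lambda_\ell=s_\ell-s_{\ell-1},\qquad\kappa_\ell=\frac{1+\varepsilon}{p'\varphi(s_\ell)}.$$

The $\kappa_\ell$ increase and satisfy (6). Hence the nested rule attains

$$A=\frac{p'}{(1+\varepsilon)\ln2}\sum_{\ell=1}^L(s_\ell-s_{\ell-1})\,\varphi(s_\ell). \tag{10}$$

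The sum is a lower Riemann sum of the decreasing, integrable function $\varphi$. Refine the partition and let $\varepsilon\to0$.

Finally, $\varphi(s)=\sum_{\nu\ge1}e^{-\nu s}/\nu$ gives $\Phi(\infty)=\sum_{\nu\ge1}\nu^{-2}=\pi^2/6$. ∎

For $L=1$ and $s_1=\ln2$, formula (10) recovers the classical value $0.69\,p'$. For $L=2$, $s_1=0.36$ and $s_2=1.2$, the sum exceeds $0.731$. Three synaptic values thus suffice for $1.05\,p'$ bits/synapse.

Let $p_0=e^{-\lambda}$ be the fraction of synapses that are never modified. Integration by parts gives

$$\Phi(\lambda)=\ln p_0\,\ln(1-p_0)+\sum_{\nu\ge1}\frac{(1-p_0)^\nu}{\nu^2}.$$

The first term is the familiar capacity of binary storage, in nats. The series is the exact gain from nesting at the same load.

### 5.2 Auto-association

**Theorem 2.** *Over the auto-associative mixed tasks of Sect. 2.1 with load $\lambda$ and cue fraction $p'$, the supremum of the hi-fi completion capacity of one-step retrieval is $p'(1-p')\Phi(\lambda)/\ln2$. This holds both for the nested rule and for arbitrary weights. The supremum over $\lambda$ and $p'$ is*

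$$\frac{\pi^2}{24\ln2}\approx0.593\ \text{bits/synapse}.$$

*Proof.* For $p'=1$ the capacity is zero. For $p'<1$, Sect. 3.2 and Proposition 1 apply, so the proof of Theorem 1 carries over. Multiply by $1-p'$ according to (9). The best cue fraction is $p'=1/2$. ∎

### 5.3 Homogeneous Pattern Sets

**Theorem 3.** *Fix $\lambda>0$, $p'\in(0,1]$ and $0<A<p'\Phi(\lambda)/\ln2$. Consider the homogeneous task with load $\lambda$ and $\kappa=\lambda/(A\ln2)$. There are constants $L$ and $D$ for which the nested rule and an $L$-step gain sweep meet the hi-fi requirement. The association capacity is $A$. In auto-association, the completion capacity is $(1-p')A$.*

*Proof.* As $L\to\infty$, the left side of (7) tends to $p'\kappa\Phi(\lambda)/\lambda>1$. Now apply (8) and (9). ∎

## 6 Discussion

### 6.1 Comparison and Scope

| Model | Association | Completion |
|---|---|---|
| Binary storage, one step [3] | $0.69\,p'$ | 0.17 |
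| Incremental storage, one step [3] | $0.72\,p'$ | 0.18 |
| Nested storage, mixed activity, one step | $2.37\,p'$ | 0.59 |
| Nested storage, one activity, gain sweep | $2.37\,p'$ | 0.59 |

TABLE 1. Asymptotic hi-fi capacities for sparse addresses, in bits/synapse. The last two rows are suprema over the parameters of the construction.

The third row keeps the signals and the retrieval step of [3] and enlarges the class of address codes. The fourth keeps the pattern sets and changes the retrieval. We claim no improvement when a single activity level, binary signals and a single retrieval step are all prescribed.

The upper bound covers one-step retrieval with finitely many logarithmic activity levels. It is not proved for denser addresses or for the gain sweep.

The limit $m\to\infty$ is taken before $L$ and $D$ grow, and the weights span a ratio $D^L$. As for incremental storage in [3], capacity is counted per synapse and not per bit of synaptic state. Other normalizations are discussed in [6].

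### 6.2 Relations to Other Approaches

Our value exceeds both Gardner's sparse limit [4] and Cover's two bits per weight [7], without contradicting either. Gardner's calculation has a number of active inputs proportional to $m$. Cover's value concerns unbiased outputs. Both use one threshold for all patterns.

Bayesian learning [5] and iterative retrieval with block codes [8] improve finite networks, but their analyses return the classical asymptotic constants. Rigorous results for several sparse models are given in [9]. A recent comparison of seven local rules reports capacities below one bit per weight [10]. Patterns of unequal sparseness have been studied in sequence memories, where they destabilize recall [11].

Several ingredients of the construction have precedents.

- One column of (3) is a *compact approximator* in the sense of Boldi and Vigna [12], a Bloom filter whose cells keep the maximum value written to them. They compute its error probability level by level, with the same number of hash functions for all keys. Lemma 1 is the counterpart for a threshold neuron.
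- Bloom filters with a key-dependent number of hash functions appear in [13].
- Furber et al. [14] combine geometrically graded signals with a maximum learning rule in an associative memory. This is close to the mechanism of Sect. 3.3.

The contributions here are the matching of activities to levels under a threshold readout, the resulting capacity, and the proof of its optimality. One step of that proof adapts the argument behind Janson's lower-tail inequality [15].

### 6.3 Summary

- With finitely many logarithmic activity levels, the supremum of the one-step hi-fi capacity is $p'\pi^2/(6\ln2)$ for association and $\pi^2/(24\ln2)$ for completion.
- A one-shot Hebbian rule with level-dependent strength approaches both values. Non-local learning cannot improve these suprema.
- For homogeneous sets of logarithmic activity, a gain sweep approaches the same values.

## Appendix 1

This appendix proves the inequality behind Proposition 1. Its notation is local.

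**Proposition 2.** *Let $Y_1,\dots,Y_L$ be independent Poisson variables with means $\lambda_\ell>0$, and let $\lambda=\sum_\ell\lambda_\ell$. Let $\beta_\ell>0$ and $S=\sum_\ell\beta_\ell Y_\ell$. Every bounded random variable $w$ on the same probability space satisfies*

$$E[Sw]-\sum_\ell\lambda_\ell\ln Ee^{\beta_\ell w}\le\Phi(\lambda).$$

*Proof.* We construct probability densities $f_\ell$ on $(0,1)$ whose relative entropies, weighted by $\lambda_\ell$, sum to $\Phi(\lambda)$. We then show that $\sum_\ell\lambda_\ell\beta_\ell f_\ell$ dominates $S$ in convex order.

Write

$$\chi(\theta)=1-\theta+\theta\ln\theta,\qquad\psi(t)=t-1+e^{-t}.$$

On $[0,1]$, the function $\chi$ decreases from 1 to 0, and $\chi(\theta)\le(1-\theta)^2$.

**Step 1: The densities.** Let $a_0=e^{-\lambda}$. For $0\le a\le a_0$, put $R_\ell(a)=1$ and $\theta_\ell(a)=0$. For $a_0<a<1$, determine $R_\ell$ and $\gamma$ from

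$$R_\ell'=-\frac{R_\ell\theta_\ell}{1-a},\qquad\theta_\ell=e^{-\gamma\beta_\ell},\qquad\sum_\ell\lambda_\ell R_\ell\,\chi(\theta_\ell)=\ln\frac1a. \tag{11}$$

To see that a solution exists, fix $a$ and positive $R_\ell$. The last equation has a unique root $\gamma\in(0,\infty)$ if $\sum\lambda_\ell R_\ell>\ln(1/a)$. Otherwise set all $\theta_\ell=0$. This makes $\theta_\ell$ continuous in $(a,R)$, so Peano's theorem gives a solution with $R_\ell(a_0)=1$. It extends to $[a_0,1)$, because

$$\frac{1-a}{1-a_0}\le R_\ell(a)\le1.$$

The function $B(a)=\ln(1/a)/(1-a)$ is strictly decreasing. For $a>a_0$ we therefore have

$$\sum\lambda_\ell R_\ell\ge(1-a)B(a_0)>\ln(1/a).$$

Thus (11) holds, and $\gamma$ is finite and continuously differentiable on $(a_0,1)$.

Define

$$\rho_\ell=\frac{R_\ell}{1-a},\qquad f_\ell=-R_\ell'=\rho_\ell\theta_\ell,\qquad\sigma=\sum_\ell\lambda_\ell\beta_\ell f_\ell.$$

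We have $(1-a)\rho_\ell'=\rho_\ell(1-\theta_\ell)$ and $(1-a)B'=B-1/a$. Differentiating $B=\sum\lambda_\ell\rho_\ell\chi(\theta_\ell)$ and $\sigma$ on $(a_0,1)$ gives

$$B-\frac1a=\sum\lambda_\ell\rho_\ell(1-\theta_\ell)\chi(\theta_\ell)+(1-a)\gamma\gamma'\sum\lambda_\ell\beta_\ell^2f_\ell,$$

$$(1-a)\sigma'=\sum\lambda_\ell\beta_\ell f_\ell(1-\theta_\ell)-(1-a)\gamma'\sum\lambda_\ell\beta_\ell^2f_\ell.$$

The left side of the first identity is negative, so $\gamma'<0$. Add $\gamma$ times the second identity to the first, and use $\chi(\theta_\ell)+\gamma\beta_\ell\theta_\ell=1-\theta_\ell$. This yields

$$(1-a)\gamma\sigma'+B-\frac1a=\sum\lambda_\ell\rho_\ell(1-\theta_\ell)^2\ge B.$$

Therefore

$$\gamma(a)\,\sigma'(a)\ge\frac1{a(1-a)}\qquad(a_0<a<1). \tag{12}$$

So $\sigma$ is continuous, vanishes on $[0,a_0]$, and then increases strictly to infinity.

Since $\theta_\ell$ is nondecreasing, (11) implies

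$$R_\ell(a)\ge(1-a)^{\theta_\ell(a)}. \tag{13}$$

It also implies $R_\ell(a)=O((1-a)^c)$ for some $c>0$. Each $f_\ell$ is therefore a probability density, and $\int_0^1\sigma=ES$.

Finally,

$$f_\ell\ln f_\ell+(R_\ell\ln\rho_\ell)'=\frac{R_\ell\,\chi(\theta_\ell)}{1-a},$$

and $R_\ell\ln\rho_\ell$ vanishes at both ends of $(0,1)$. Integration gives

$$\sum_\ell\lambda_\ell\int_0^1f_\ell\ln f_\ell=\int_0^1\frac{\min\{\lambda,\ln(1/a)\}}{1-a}\,da=\int_0^\lambda\!\!\int_0^{e^{-s}}\frac{da}{1-a}\,ds=\Phi(\lambda). \tag{14}$$

**Step 2: Increments of the comparison function.** Put

$$P(x)=E(S-x)_+,\qquad Q(x)=\int_0^1(\sigma(a)-x)_+\,da.$$

We claim that, for $x=\sigma(a)>0$ and every $\ell$,

$$Q(x-\beta_\ell)-Q(x)\le\beta_\ell R_\ell(a). \tag{15}$$

Drop the index $\ell$. Choose $u\in[0,a)$ with $Q(x-\beta)=\int_u^1(\sigma-x+\beta)$. Integration by parts shows that the left side of (15) equals

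$$\beta(1-u)-\int_u^a(v-u)\sigma'(v)\,dv.$$

It suffices to prove that

$$H(b)=\beta R(b)+\int_u^b(v-u)\sigma'(v)\,dv-\beta(1-u)$$

is nonnegative on $[u,a]$. By (13), $H(u)\ge0$.

Suppose $H(b)<0$. Then $R(b)<1-u$, so $b>a_0$. Evaluate all functions at $b$. Combining (13) with Bernoulli's inequality $(1-b)^{1-\theta}\le1-b(1-\theta)$ gives

$$bR(1-\theta)\le R-(1-b)<b-u.$$

By (11) and (12),

$$(1-b)H'(b)\ge-\beta R\theta+\frac{b-u}{b\gamma}>\frac{R\,\chi(\theta)}{\gamma}>0.$$

Thus $H$ is strictly increasing wherever it is negative. Since it is continuous and starts nonnegative, it stays nonnegative. This proves (15).

**Step 3: A lower-tail inequality.** For all $x,\gamma>0$,

$$\gamma P(x)\le-\ln\operatorname{Prob}[S\le x]+\sum_\ell\lambda_\ell\frac{\psi(\gamma\beta_\ell)}{\beta_\ell}\big(P(x-\beta_\ell)-P(x)\big). \tag{16}$$

As in [15], we differentiate a Laplace transform and apply a correlation inequality. Let $(S_t)_{0\le t\le1}$ be the compound Poisson process with jumps $\beta_\ell$ at rates $\lambda_\ell$. Put

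$$U(t,s)=E(s+S_{1-t}-x)_+,\qquad\Delta_\ell(t,s)=U(t,s+\beta_\ell)-U(t,s).$$

The function $U$ is nondecreasing, convex and 1-Lipschitz in $s$. Hence $\Delta_\ell$ is nondecreasing in $s$ and lies in $[0,\beta_\ell]$. Moreover,

$$\partial_tU=-\sum\lambda_\ell\Delta_\ell,\qquad E\Delta_\ell(t,S_t)=P(x-\beta_\ell)-P(x).$$

For $g(t)=Ee^{-\gamma U(t,S_t)}$, it follows that

$$g'(t)=\sum_\ell\lambda_\ell\,E\big[e^{-\gamma U}\psi(\gamma\Delta_\ell)\big].$$

Convexity of $\psi$ and $\psi(0)=0$ give $\psi(\gamma\Delta_\ell)\le\Delta_\ell\,\psi(\gamma\beta_\ell)/\beta_\ell$. The variables $e^{-\gamma U}$ and $\Delta_\ell$ are oppositely monotone functions of $S_t$, so

$$E[e^{-\gamma U}\Delta_\ell]\le g(t)\,E\Delta_\ell.$$

Thus $g'/g$ is at most the sum in (16). Integrating, with $g(0)=e^{-\gamma P(x)}$ and $g(1)\ge\operatorname{Prob}[S\le x]$, proves (16).

**Step 4: The comparison $P\le Q$.** The continuous function $P-Q$ vanishes for $x\le0$ and tends to zero at infinity. Suppose it is positive somewhere. It then has a positive maximum at some $x=\sigma(a)>0$.

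At this point $Q'(x)=-(1-a)$, while the left derivative of $P$ is $-\operatorname{Prob}[S\ge x]$. Maximality gives $\operatorname{Prob}[S<x]\ge a$. Together with (15), it also gives

$$P(x-\beta_\ell)-P(x)\le Q(x-\beta_\ell)-Q(x)\le\beta_\ell R_\ell(a).$$

Apply (16) with $\gamma=\gamma(a)$, and then (11):

$$\gamma P(x)\le\sum\lambda_\ell R_\ell\big(\chi(\theta_\ell)+\psi(\gamma\beta_\ell)\big)=\gamma\sum\lambda_\ell\beta_\ell R_\ell(1-\theta_\ell).$$

The last sum equals $\int_a^1\sigma-(1-a)\sigma(a)=Q(x)$. This contradicts $P(x)>Q(x)$.

**Step 5: Conclusion.** Let $F$ be an event of probability $1-a>0$, and put $x=\sigma(a)$. Then

$$E[S\,1_F]\le P(x)+(1-a)x\le Q(x)+(1-a)x=\int_a^1\sigma.$$

The assertion is unchanged by adding a constant to $w$, so assume $w\ge0$. Let $w^*$ be its nondecreasing quantile function. Apply the last bound to $F=\{w>t\}$ and integrate over $t\ge0$. This gives

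$$E[Sw]\le\int_0^1\sigma w^*=\sum_\ell\lambda_\ell\int_0^1f_\ell\,\beta_\ell w^*.$$

By Jensen's inequality,

$$\int f_\ell\,\beta_\ell w^*\le\ln Ee^{\beta_\ell w}+\int f_\ell\ln f_\ell.$$

Equation (14) completes the proof. ∎

## Appendix 2

This appendix proves Proposition 1. Angle brackets denote averages over the input fibres.

**Step 1: One neuron and one realization.** By (1), each $M_\ell q$ is of order $m/T$. Under the hi-fi requirement, some neuron $j$ therefore makes $o(m/T)$ errors in expectation when one cue of every stored address is presented. Write $w_i=\mathcal M_{ij}$. Call an address *positive* if $y_j^\mu=1$, and call an input *accepted* if it makes this neuron fire.

In auto-association, delete fibre $j$ and consider the response with $\hat x_j=0$. For a positive address this value occurs with probability $1-p'$, independently of the rest of the cue. For other addresses it always occurs. The expected number of errors thus remains $o(m/T)$. The remaining address digits are independent of $y_j^\mu$, so the following argument applies with $m-1$ fibres.

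Let $X_{i\ell}$ count the positive addresses of set $\ell$ that contain fibre $i$. Let $\mathsf P_\ell$ be the law of a cue from set $\ell$, whose digits are independent with density $p'p_\ell$. Call its activity $h$ *typical* if $|h-k_\ell|\le k_\ell^{2/3}$.

With probability tending to one, the following statements hold.

1. Set $\ell$ has $(1+o(1))\lambda_\ell/p_\ell$ positive addresses.
2. The empirical law of $(X_{i1},\dots,X_{iL})$ is within $o(1)$, in total variation, of the law of independent Poisson variables with means $\lambda_\ell$. Also $\langle X_\ell^2\rangle=O(1)$.
3. Given the patterns and the network, the expected number of positive addresses whose cue is rejected or has atypical activity is $o(m/T)$.
4. For all $\ell$ and $h$, the inputs of activity $h$ accepted with the threshold for set $\ell$ have $\mathsf P_\ell$-probability less than $qT^3$.

Statement 1 is the law of large numbers. Given the digits $y_j^\mu$, the $X_{i\ell}$ are independent binomial variables with Poisson limits and bounded fourth moments, which gives statement 2. Statement 3 follows from Chebyshev's and Markov's inequalities.

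For statement 4 we use the relative Vapnik–Chervonenkis inequality [16]. For a class of sets with growth function $\Pi$, the empirical measure $\hat{\mathsf P}$ of $N$ independent samples from $\mathsf P$ satisfies

$$\operatorname{Prob}\Big[\exists H:\ \mathsf P(H)-\hat{\mathsf P}(H)>\varepsilon\sqrt{\mathsf P(H)}\Big]\le4\,\Pi(2N)\,e^{-N\varepsilon^2/4}.$$

Take the class of halfspaces intersected with a level set of the activity, and let $N=M_\ell$. Sauer's lemma gives

$$\Pi(2N)\le(m+1)\Big(\frac{2eN}{m+1}\Big)^{m+1}=e^{O(mT)}.$$

For $\varepsilon^2=qT^3/4$, the quantity $N\varepsilon^2$ is of order $mT^2$. With probability tending to one, every set in the class with probability at least $qT^3$ therefore contains at least $M_\ell qT^3/2$ of the presented cues. This number is of order $mT^2$. But with probability tending to one, only $O(m/T)$ cues are accepted. This proves statement 4.

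For each large $m$, fix patterns and a network satisfying statements 1–4.

**Step 2: A family of accepted inputs.** Let $\mathcal B$ consist of $\lceil m/T^3\rceil$ fibres of largest weight. Put

$$c=\min_{i\in\mathcal B}w_i,\qquad V_i=(c-w_i)_+.$$

Then $V=0$ on $\mathcal B$. Also $w_i\ge c-V_i$ for all $i$, with equality outside $\mathcal B$.

By Cauchy–Schwarz, the number of positive addresses meeting $\mathcal B$ is at most

$$\sum_{i\in\mathcal B}\sum_\ell X_{i\ell}=O(mT^{-3/2})=o(m/T).$$

Call a cue of a positive address *good* if it is accepted, has typical activity and avoids $\mathcal B$. Let $p'X'_{i\ell}$ be the expected number of good cues from set $\ell$ that contain $i$, the expectation being over the deletions. Then $0\le X'_{i\ell}\le X_{i\ell}$. Statements 1–3 give

$$\lambda_\ell':=\langle X_\ell'\rangle\to\lambda_\ell,\qquad\langle X_\ell-X_\ell'\rangle\to0. \tag{17}$$

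The number $v_\ell=\langle X_\ell'V\rangle/\lambda_\ell'$ is a weighted average, over good cues, of the mean of $V$ on the cue. Some good cue, of typical activity $h$, therefore has mean at least $v_\ell$. Its dendritic potential is at most $h(c-v_\ell)$, and it is accepted. Consequently, every set $K$ of $h$ fibres with

$$\sum_{i\in K}V_i\le hv_\ell \tag{18}$$

is accepted with the threshold for set $\ell$.

**Step 3: The probability of this family.** Define

$$Z(\beta)=\langle e^{-\beta V}\rangle\ge T^{-3},\qquad I_\ell=\sup_{\beta>0}\{-\beta v_\ell-\ln Z(\beta)\}\ge0.$$

There is a density $f=e^{-\beta V}/Z(\beta)\le T^3$ with

$$\langle fV\rangle\le v_\ell,\qquad\langle f\ln f\rangle=I_\ell.$$

If $v_\ell\ge\langle V\rangle$, take $\beta=0$. If $0<v_\ell<\langle V\rangle$, solve $\langle fV\rangle=v_\ell$. If $v_\ell=0$, take the limit $\beta\to\infty$.

Draw $t=\lceil h^{3/4}\rceil$ fibres uniformly from $\mathcal B$ and $h-t$ fibres with probabilities $f_i/m$, all independently. Three estimates apply.

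- By Markov's inequality, the sum of $V$ over the draws is at most $hv_\ell$ with probability at least $t/h\ge h^{-1/4}$.
- We have $\langle f\ln^2f\rangle=O(\ln^2T)$. By Chebyshev's inequality, the sum of $\ln f$ over the last $h-t$ draws exceeds $hI_\ell+h^{3/4}$ with probability $O(h^{-1/2}\ln^2T)$.
- Some fibre is drawn twice with probability at most $h^2T^3/m$.

Since $h$ is of order $T=O(\ln m)$, the last two probabilities are $o(h^{-1/4})$. With probability at least $h^{-1/4}/2$, the draws are therefore distinct, satisfy (18) and obey the bound on $\sum\ln f$. Each such sequence has probability at most

$$m^{-h}\,T^{3t}\exp(hI_\ell+h^{3/4}).$$

There are thus at least $m^h\exp(-hI_\ell-o(T))$ such sequences. A uniformly chosen set of $h$ fibres is accepted with probability at least $\exp(-hI_\ell-o(T))$.

By Stirling's formula, the typical activity $h$ has $\mathsf P_\ell$-probability $e^{-o(T)}$. Statement 4 now gives $hI_\ell\ge T-o(T)$, that is,

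$$\liminf I_\ell\ge\frac1{p'\kappa_\ell}. \tag{19}$$

**Step 4: The sum of the rates.** We show that, uniformly in $\beta_1,\dots,\beta_L>0$,

$$J:=\sum_\ell\big(-\beta_\ell\langle X'_\ell V\rangle-\lambda_\ell'\ln Z(\beta_\ell)\big)\le\Phi(\lambda)+o(1). \tag{20}$$

Fix a small $\eta>0$. Choose $c'$ such that $V<c'$ on a fraction at most $\eta$ of the fibres and $V\le c'$ on a fraction at least $\eta$. Put

$$V^+=(V-c')_+,\qquad W=(c'-V)_+.$$

Adding a constant to $V$ leaves $J$ unchanged, so we may replace $V$ by $V^+-W$. Write

$$Z_\ell^+=\langle e^{-\beta_\ell V^+}\rangle\in[\eta,1],\qquad z_\ell=\ln\langle e^{\beta_\ell W}\rangle\ge0.$$

The supports of $V^+$ and $W$ are disjoint, so

$$\langle e^{-\beta_\ell(V^+-W)}\rangle=Z_\ell^++e^{z_\ell}-1\ge Z_\ell^+e^{z_\ell}.$$

It follows that

$$J\le\sum_\ell\big(-\beta_\ell\langle X'_\ell V^+\rangle-\lambda'_\ell\ln Z^+_\ell\big)+\sum_\ell\big(\beta_\ell\langle X'_\ell W\rangle-\lambda'_\ell z_\ell\big). \tag{21}$$

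Consider the second sum. Since $(u_+)^4\le24e^u$ and $\langle e^{\beta_\ell W-z_\ell}\rangle=1$, we have

$$\langle(\beta_\ell W)^4\rangle^{1/4}\le z_\ell+3.$$

The function $W$ is supported on a fraction at most $\eta$ of the fibres. Hölder's inequality and statement 2 therefore give

$$\beta_\ell\langle X'_\ell W\rangle\le C_0\,\eta^{1/4}(z_\ell+3)$$

for a constant $C_0$. For small $\eta$ and large $m$, we have $C_0\eta^{1/4}\le\lambda'_\ell$. The second sum in (21) is then at most $3LC_0\eta^{1/4}$.

For the first sum, use statement 2, (17) and the fact that the $X_{i\ell}$ are integers. For some $\varepsilon=\varepsilon(m)\to0$, we can couple a uniform fibre $i$ with a vector of independent Poisson variables $Y_\ell$ of means $\lambda_\ell$ so that

$$X'_{i\ell}\ge(1-\varepsilon)Y_\ell\quad\text{for all }\ell,$$

outside an event of probability at most $\varepsilon$. Put $w=0$ on that event and $w=-(1-\varepsilon)V_i^+$ elsewhere. Then

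$$E[Y_\ell w]\ge-\langle X'_\ell V^+\rangle,\qquad Ee^{\beta_\ell w}\le(Z_\ell^+)^{1-\varepsilon}+\varepsilon=(1+o(1))Z^+_\ell.$$

The last estimate is uniform in $\beta_\ell$ because $Z_\ell^+\ge\eta$. For the same reason, replacing $\lambda'_\ell$ by $\lambda_\ell$ changes the first sum in (21) by $o(1)$. Proposition 2 now bounds that sum by $\Phi(\lambda)+o(1)$. Letting $m\to\infty$ and then $\eta\to0$ proves (20).

Taking the supremum over the $\beta_\ell$ gives $\sum_\ell\lambda'_\ell I_\ell\le\Phi(\lambda)+o(1)$. Together with (17) and (19), this yields

$$\sum_\ell\frac{\lambda_\ell}{p'\kappa_\ell}\le\Phi(\lambda).\qquad∎$$
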